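\documentclass{amsart}
\usepackage{amssymb,amsmath,mathrsfs}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\bH}{\mathbb{H}}
\newcommand{\bT}{\mathbb{T}}
\newcommand{\sS}{\mathscr{S}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\psdrank}{psdrank}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{problem}[theorem]{Problem}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
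\numberwithin{equation}{section}

\title[Thresholds for Separability and PSD Decompositions]
{Sharp Rank Thresholds for Separability and PSD Decompositions of Hermitian Tensors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A Hermitian tensor can be flattened into an ordinary tensor, whose rank in the bipartite case is the operator Schmidt rank. Dressler, Nie and Yang used this flattening to certify separability and to compute psd decompositions of generic tensors of low rank. This paper determines how low the rank must be for these tasks to be tractable without genericity. States of rank at most two are known to be separable. We prove that detecting separability is strongly NP-hard at rank three. In fact, every bipartite entangled state becomes an entangled state of rank three after it is embedded into polynomially larger spaces and mixed with a suitable separable state. Moreover, we prove that deciding whether the psd rank is at most $s$ takes polynomial time for $s\le 4$ and is NP-hard for every fixed $s\ge 5$. By contrast, the nonnegative rank, which is the diagonal case of the psd rank, can be tested in polynomial time for every fixed $s$.
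\end{abstract}

\maketitle

\section{Introduction}

Hermitian tensors are a higher order analogue of Hermitian matrices, and they describe the mixed states of composite quantum systems. A tensor in $\C^{n_1\times\cdots\times n_m\times n_1\times\cdots\times n_m}$ is \emph{Hermitian} if exchanging its first $m$ labels with its last $m$ labels conjugates every entry. These tensors form a real vector space $\C^{[n_1,\ldots,n_m]}$. We refer to \cite{DNY,NY} for their basic theory. We begin with the notions of separability and rank that this paper is about.

\subsection{Separability and ranks of Hermitian tensors}

We identify $H\in\C^{[n_1,\ldots,n_m]}$ with its flattening matrix, which is a Hermitian matrix of size $n_1\cdots n_m$. We call $H$ a \emph{state} if this matrix is positive semidefinite (psd) and has trace one. The Kronecker product is denoted by $\boxtimes$.

\begin{definition}[\cite{NY}]
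A \emph{psd decomposition} of $H$ is an expression
\begin{equation}\label{eq:psd}
H=\sum_{i=1}^s B_1^i\boxtimes\cdots\boxtimes B_m^i
\end{equation}
with psd matrices $B_j^i\in\C^{n_j\times n_j}$. If there is one, $H$ is \emph{separable}, and the least possible $s$ is the \emph{psd rank} $\psdrank(H)$. Otherwise $\psdrank(H)=\infty$.
\end{definition}

The separable tensors of a given format form a closed convex cone $\sS$. A state outside $\sS$ is \emph{entangled}. The psd rank is called the separable rank in \cite{DDN} and the mixed separable rank in \cite{GLS}. It differs from the psd rank of a nonnegative matrix.

Vectorizing each Kronecker factor turns $H$ into a tensor $\bT(H)\in\C^{n_1^2\times\cdots\times n_m^2}$. Thus $\rank\bT(H)$ is the least $s$ in \eqref{eq:psd} when the factors are arbitrary matrices. For $m=2$ it is the \emph{operator Schmidt rank}. At the lowest ranks there is no entanglement.

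\begin{theorem}[\cite{Car14}, see also \cite{DDN}]\label{thm:two}
Every state with $\rank\bT(H)\le2$ is separable.
\end{theorem}

With no restriction on the rank, Gurvits \cite{Gur} proved that detecting separability is NP-hard. Gharibian showed that this persists with an inverse polynomial gap.

\begin{theorem}[{\cite[Theorem 6]{Gha}}]\label{thm:gha}
There is a constant $c_0$ for which the following is NP-hard under polynomial time Turing reductions: given a rational state $H\in\C^{[n,n]}$, distinguish $H\in\sS$ from $\dist(H,\sS)>n^{-c_0}$.
\end{theorem}

Here the distance is Euclidean. The statement in \cite{Gha} uses Bloch vectors and the trace one section of $\sS$, which changes distances only by polynomial factors.

At rank three, Cariello \cite{Car15} proved that all states in $\C^{[2,n]}$ are separable, and he gave an entangled example in $\C^{[3,3]}$. In $\C^{[3,n]}$, states of rank three that equal their partial transpose on the first factor are separable \cite{Car21}. Vantalon and Macris \cite{VM} recently constructed short decompositions in both separable cases. Dressler, Nie and Yang \cite{DNY} showed that a generic psd decomposition of small length is the unique rank decomposition of $\bT(H)$ when $m\ge3$, and they gave a variant for $m=2$. This lets them certify separability of large tensors of low rank. To the best of our knowledge, no hardness result was known for any bounded value of $\rank\bT(H)$.

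How to determine psd ranks is asked in \cite[Problem 7.3]{NY} and again in \cite{DNY}. For a diagonal $H\in\C^{[n_1,n_2]}$, the psd rank is the nonnegative rank of an $n_1\times n_2$ matrix \cite{DN}. Hence it is NP-hard to compute \cite{Vav}, as noted in \cite{GLS}. This argument says nothing about low psd ranks, because nonnegative rank at most $s$ can be decided in polynomial time for each fixed $s$ \cite{AGKM}. The same is true for the psd rank of nonnegative matrices \cite{Shi}.

\subsection{Contributions}

We find the exact rank at which each of the two problems becomes hard.

First, we show that the whole bipartite separability problem reduces to rank three. After local isometries, any state can be mixed with a separable state so that the mixture has operator Schmidt rank at most three. A polynomial lower bound on the distance to $\sS$ survives this operation (see Theorem~\ref{thm:main}). Hence separability is strongly NP-hard at rank three, and Theorem~\ref{thm:two} shows that three is the least such rank. It also follows that neither the positive partial transpose (PPT) test nor any fixed level of the hierarchy of \cite{DPS} is complete at rank three. For $m\ge3$, the problem remains hard even if the unique rank decomposition of $\bT(H)$ is given (see Corollaries~\ref{cor:hard}--\ref{cor:kruskal}).

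Second, we classify the complexity of deciding $\psdrank(H)\le s$ for all fixed $m\ge2$ and $s$. The problem is in P for $s\le4$ and is NP-hard for $s\ge5$ (see Theorem~\ref{thm:psd}). The reason for this threshold is as follows. Four terms lead to a pair of reflections, which splits into blocks of size at most two. Five terms lead to a reflection and a unitary of order three, and such a pair can encode arbitrarily many constraints.

Section~\ref{sec:pre} collects notation and two basic lemmas. Section~\ref{sec:sep} treats separability at rank three, and Section~\ref{sec:psd} treats psd decompositions of fixed length. These two sections are independent of each other. Section~\ref{sec:con} poses some open questions.

\section{Preliminaries}\label{sec:pre}

\subsection{Notation}

We write $\bH^n$ for the $n\times n$ Hermitian matrices, $\bH^n_+$ for the psd ones, and $\be_k$ for the standard basis vectors. The Euclidean (Frobenius) norm and inner product are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$. The largest modulus of an entry of $X$ is $|X|_\infty$, and $\circ$ is the entrywise product. A complex array is \emph{rational} if its real and imaginary parts are. Complexity is measured in the bit model.

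The entries of $R\in\C^{[d,d]}$ are labelled so that $(A\boxtimes B)_{ki,lj}=A_{kl}B_{ij}$. The \emph{partial transpose} is given by $(R^\Gamma)_{ki,lj}=R_{kj,li}$. A tensor is \emph{PPT} if both $R$ and $R^\Gamma$ are psd matrices. Every PPT tensor in $\C^{[2,2]}$ is separable \cite{HHH}.

\subsection{Diagonal dominance}

To $R\in\C^{[d,d]}$ we attach two matrices in $\bH^d$, which have the same diagonal:
\[
Z(R)_{kl}:=R_{kk,ll},\qquad W(R)_{kl}:=R_{kl,lk}.
\]
They appear in the study of states with diagonal symmetries \cite{JM,SN}. For $R=xx^*\boxtimes yy^*$ we have
\begin{equation}\label{eq:ZW}
Z(R)=(x\circ y)(x\circ y)^*,\qquad W(R)=(x\circ\bar y)(x\circ\bar y)^*.
\end{equation}
Note that corresponding entries of $x\circ y$ and $x\circ\bar y$ have the same modulus. We will use the following elementary criterion.

\begin{lemma}\label{lem:dom}
Let $E\in\C^{[d,d]}$ and let $0<\mu_{ki}\le E_{ki,ki}$ for all $k,i$. Suppose that
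\[
2d^2\,|E_{ki,lj}|\le\min\big(\sqrt{\mu_{ki}\mu_{lj}},\sqrt{\mu_{kj}\mu_{li}}\big)
\]
whenever $(k,i)\ne(l,j)$. Then $E$ is separable.
\end{lemma}

\begin{proof}
For each unordered pair $\{(k,i),(l,j)\}$, form the matrix that has the entries $E_{ki,lj}$ and $E_{lj,ki}$ in their original positions, has $\mu_{pq}/(2d^2)$ at each diagonal position $(p,q)\in\{k,l\}\times\{i,j\}$, and is zero elsewhere. It is PPT and its local supports have dimension at most two, so it is separable. Each diagonal position is used $2d(d-1)$ times. Hence $E$ is the sum of these matrices and a nonnegative diagonal matrix.
\end{proof}

\subsection{Interpolation of Hermitian matrices}

A \emph{resolution} of a Hilbert space is a family of orthogonal projections, possibly zero, whose sum is the identity. The next lemma is a standard combination of duality and dilation.

\begin{lemma}\label{lem:int}
Let $U_1,U_2,L_1,\ldots,L_q\in\bH^n$ with $q\ge2$. There is $X\in\bH^n$ with $L_j\preceq X\preceq U_i$ for all $i,j$ if and only if
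\begin{equation}\label{eq:int}
\sum_{i=1}^2\langle U_i,\xi^*P_i\xi\rangle\ \ge\ \sum_{j=1}^q\langle L_j,\xi^*Q_j\xi\rangle
\end{equation}
for every finite dimensional Hilbert space $\cK$, all resolutions $(P_i)$ and $(Q_j)$ of $\cK$, and every linear map $\xi:\C^n\to\cK$.
\end{lemma}

\begin{proof}
If $X$ exists, then $\langle X,\xi^*\xi\rangle$ lies between the two sides of \eqref{eq:int}.

The data for which $X$ exists form a convex cone. It is closed, since $L_1\preceq X\preceq U_1$ bounds $X$. For data outside this cone, a separating functional gives psd matrices with $Y_1+Y_2=Y'_1+\cdots+Y'_q$ and $\sum_i\langle U_i,Y_i\rangle<\sum_j\langle L_j,Y'_j\rangle$. Stack the square roots of the $Y_i$, padded with zeros, into $\xi\in\C^{qn\times n}$, and those of the $Y'_j$ into $\xi'$. Then $Y_i=\xi^*P_i\xi$ and $Y'_j=\xi'^*Q'_j\xi'$ for resolutions by coordinate projections. Since $\xi^*\xi=\xi'^*\xi'$, we have $\xi'=V\xi$ for a unitary $V$. So \eqref{eq:int} fails for $Q_j=V^*Q'_jV$.
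\end{proof}

\section{Detecting separability at rank three}\label{sec:sep}

This section proves the following reduction.

\begin{theorem}\label{thm:main}
There is an absolute constant $c$ with the following property. For every $n\ge2$ there are $d\le n^c$ and isometries $V_1,V_2:\C^n\to\C^d$ such that, for every state $H\in\C^{[n,n]}$ and every $0<\eps<1$, there is a state
\[
\widehat H=\beta\,(V_1\boxtimes V_2)H(V_1\boxtimes V_2)^*+\Sigma,\qquad \beta>0,
\]
for which the following hold with $\delta=(\eps/n)^c$.
\begin{enumerate}
\item[(i)] $\rank\bT(\widehat H)\le3$.
\item[(ii)] Every Hermitian tensor within distance $\delta$ of $\Sigma$ is separable.
\item[(iii)] If $\dist(H,\sS)>\eps$, then $\dist(\widehat H,\sS)>\delta$.
\end{enumerate}
For rational $H$ and $\eps$, the state $\widehat H$ is rational and can be computed in polynomial time.
\end{theorem}

Call $R\in\C^{[d,d]}$ \emph{balanced} if $W(R)_{kl}=\pm Z(R)_{kl}$ for all $k,l$, where the sign may depend on $k,l$. We first show that a balanced tensor can be brought to rank three by adding a separable tensor, with almost no change to $Z$ and $W$. Then we encode an arbitrary state in the matrices $Z$ and $W$ of a balanced tensor.

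\subsection{Lowering the rank of a balanced tensor}

\begin{lemma}\label{lem:three}
Let $d\ge2$, $\rho\ge1$ and $0<\eta\le1$. Let $R\in\C^{[d,d]}$ be balanced, with $|R|_\infty\le\rho$. Then there is $\widehat R\in\C^{[d,d]}$ with $\rank\bT(\widehat R)\le3$ and
\begin{equation}\label{eq:same}
Z(\widehat R)=Z(R)+2\eta I,\qquad W(\widehat R)=W(R)+2\eta I,
\end{equation}
such that $\widehat R-R+P$ is separable for every Hermitian $P$ with $|P|_\infty\le\eta/(2d^2)$. Moreover, $|\widehat R|_\infty\le(d\rho/\eta)^{O(1)}$.
\end{lemma}

\begin{proof}
Write $Z=Z(R)$, $W=W(R)$ and $\lambda=8d^4\rho/\eta$. Define $S,T\in\bH^d$ by $S_{kk}=T_{kk}=\lambda$ and, for $k<l$,
\[
T_{kl}=\begin{cases}1&\text{if }W_{kl}=Z_{kl},\\ \sqrt{-1}&\text{otherwise,}\end{cases}
\qquad S_{kl}=-\frac{Z_{kl}}{(k-l)^2\,T_{kl}}.
\]
Let $D=\diag(1,\ldots,d)$ and $\Delta=\diag(Z_{kk}+2\eta)$, and set
\[
\widehat R:=(2DSD+\lambda^{-1}\Delta)\boxtimes T-(DS+SD)\boxtimes(DT+TD)+2S\boxtimes DTD.
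\]
The bounds on the rank and the size of $\widehat R$ are clear. Its entries are
\[
\widehat R_{ki,lj}=\kappa\,S_{kl}T_{ij}+\lambda^{-1}\Delta_{kl}T_{ij},\qquad
\kappa=(k-i)(l-j)+(k-j)(l-i).
\]
Thus $\widehat R_{kk,kk}=Z_{kk}+2\eta$. For $k\ne l$ we get $\widehat R_{kk,ll}=Z_{kl}$ and $\widehat R_{kl,lk}=Z_{kl}T_{lk}/T_{kl}=W_{kl}$. This proves \eqref{eq:same}.

We apply Lemma~\ref{lem:dom} to $E=\widehat R-R+P$. We have $E_{kk,kk}\ge\eta$, and $E_{ki,ki}\ge2\lambda^2-3\rho\ge\lambda^2$ for $k\ne i$. So we take $\mu_{kk}=\eta$ and $\mu_{ki}=\lambda^2$. Let $(k,i)\ne(l,j)$ and let $\mu$ be the minimum in Lemma~\ref{lem:dom}. Note that $|\kappa|\le2d^2$ and $|E_{ki,lj}|\le|\kappa S_{kl}T_{ij}|+5\rho$. There are three cases.
\begin{itemize}
\item The sets $\{k,l\}$ and $\{i,j\}$ share two elements. Then $\mu=\eta$, and $E_{ki,lj}=P_{ki,lj}$ by \eqref{eq:same}.
\item They share one element. Then $\mu=\lambda\sqrt\eta$. If $k=l$ or $i=j$, then $\kappa=0$. Otherwise $|S_{kl}T_{ij}|\le\rho$. Hence $|E_{ki,lj}|\le4d^2\rho$.
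\item They are disjoint. Then $\mu=\lambda^2$. At most one of $S_{kl}$ and $T_{ij}$ is a diagonal entry, so $|E_{ki,lj}|\le4d^2\rho\lambda$.
\end{itemize}
In each case $2d^2|E_{ki,lj}|\le\mu$, so $E$ is separable.
\end{proof}

\subsection{Encoding a state in a balanced tensor}

Fix a state $H\in\C^{[n,n]}$ and an integer $\Lambda\ge1$. In the rest of this section, $x\lesssim y$ means $x\le n^{O(1)}y$, with an absolute exponent.

Let $\mathsf A\subset\C^n$ consist of the vectors $\be_k$ and $\be_k+\omega\be_l$, where $k<l$ and $\omega^4=1$. The set $\mathsf A$ is closed under conjugation, and $\sum_{a\in\mathsf A}aa^*$ is a multiple of $I$. Polarization in each factor shows that every $X\in\C^{[n,n]}$ satisfies
\begin{equation}\label{eq:pol}
|X|_\infty\le\max_{a,b\in\mathsf A}\big|(a\boxtimes b)^*X(a\boxtimes b)\big|.
\end{equation}

The coordinates of $\C^d$ carry three kinds of labels. Each label $p$ has a \emph{class} $\chi(p)\in\Z_3$.
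\begin{itemize}
\item The \emph{main labels} are the triples $u=(\chi,a,b)\in\Z_3\times\mathsf A\times\mathsf A$. The class of $u$ is $\chi$. Put $g_u=a\boxtimes b$ and $g'_u=a\boxtimes\bar b$.
\item There is one \emph{edge} for each unordered pair of distinct main labels. We order it as $e=(u,v)$ in such a way that $\chi(v)\in\{\chi(u),\chi(u)+1\}$. Its class is $\chi(v)$.
\item The \emph{checks} are the triples $(e,f,\omega)$, where $e,f$ are edges with $\chi(f)=\chi(e)+1$ and $\omega\in\{1,\sqrt{-1}\}$. The class of this check is $\chi(e)$.
\end{itemize}
Thus $d=O(n^{16})$. Put $\sigma_{pq}=1$ if $\chi(p)=\chi(q)$, and $\sigma_{pq}=-1$ otherwise.

The main labels store three copies of $H$, and the edges make the tensor balanced. The checks ensure that, in each term of a decomposition, at least one copy is almost undisturbed by the edges.

Let $K,L\in\C^{d\times n}$ and $G,G'\in\C^{d\times n^2}$ have the rows $a^*$, $b^*$, $g_u^*$ and $g_u'^*$, respectively, at the main label $u=(\chi,a,b)$. All their other rows are zero. Then $K$ and $L$ are multiples of isometries. The tensor $R_0:=(K\boxtimes L)H(K\boxtimes L)^*$ satisfies
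\[
Z_0:=Z(R_0)=GHG^*,\qquad W_0:=W(R_0)=G'H^\Gamma G'^*.
\]
Define a matrix $F$, with one row for each label and one column for each edge, by
\begin{align*}
&F_{ee}=1,\quad F_{ve}=\Lambda,\quad F_{ue}=-\frac{(Z_0)_{uv}+\sigma_{uv}(W_0)_{uv}}{2\Lambda}&&\text{for each edge }e=(u,v),\\
&F_{pe}=1,\quad F_{pf}=\omega&&\text{for each check }p=(e,f,\omega).
\end{align*}
All other entries are zero. Let $F'_{pe}:=\sigma_{pe}F_{pe}$. For each edge $e$, define $x_e,y_e\in\C^d$ as follows: $(y_e)_p$ is $1$ if $\sigma_{pe}=1$ and $\sqrt{-1}$ otherwise, and $(x_e)_p=F_{pe}/(y_e)_p$. Then $x_e\circ y_e$ and $x_e\circ\bar y_e$ are the columns $e$ of $F$ and $F'$. Set
\begin{equation}\label{eq:R}
R:=R_0+\sum_e x_ex_e^*\boxtimes y_ey_e^*.
\end{equation}
We have $|R|_\infty\lesssim\Lambda^2$. By \eqref{eq:ZW},
\begin{equation}\label{eq:ZWR}
Z(R)=GHG^*+FF^*,\qquad W(R)=G'H^\Gamma G'^*+F'F'^*.
\end{equation}

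\begin{lemma}\label{lem:bal}
The tensor $R$ is balanced.
\end{lemma}

\begin{proof}
If $F_{pe}\ne0$, then $\chi(p)\in\{\chi(e),\chi(e)-1\}$. So $\sigma_{pe}\sigma_{qe}=\sigma_{pq}$ whenever $F_{pe}F_{qe}\ne0$, and therefore $(F'F'^*)_{pq}=\sigma_{pq}(FF^*)_{pq}$. This settles all entries where $p$ or $q$ is not a main label. Diagonal entries need no argument. For an edge $e=(u,v)$, only the column $e$ contributes to $(FF^*)_{uv}$. Hence
\[
Z(R)_{uv}=\tfrac12(Z_0-\sigma_{uv}W_0)_{uv},\qquad
W(R)_{uv}=\tfrac12(W_0-\sigma_{uv}Z_0)_{uv}=-\sigma_{uv}Z(R)_{uv}.\qedhere
\]
\end{proof}

\subsection{Recovering a decomposition}

\begin{lemma}\label{lem:sound}
Suppose that a separable $R'\in\C^{[d,d]}$ satisfies
\[
|Z(R')-Z(R)|_\infty\le3\Lambda^{-10},\qquad |W(R')-W(R)|_\infty\le3\Lambda^{-10}.
\]
Then $\dist(H,\sS)\lesssim1/\Lambda$.
\end{lemma}

\begin{proof}
Write $R'$ as a sum of tensors $xx^*\boxtimes yy^*$. Each term gives vectors $\zeta=x\circ y$ and $\zeta'=x\circ\bar y$, with $|\zeta_p|=|\zeta'_p|$ for all $p$. Below, $\sum$ without an index is the sum over these terms. Thus $\sum\zeta\zeta^*=Z(R')$ and $\sum\zeta'\zeta'^*=W(R')$.

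\smallskip\noindent\emph{Step 1: coordinates.}
Let $t$ be the restriction of $\zeta$ to the edges. Let $z\in\C^{n^2}$ list the entries of $\zeta-Ft$ at the main labels $(0,\be_k,\be_l)$. Define $t'$ and $z'$ in the same way from $\zeta'$ and $F'$. Write
\[
\zeta=Gz+Ft+r,\qquad \zeta'=G'z'+F't'+r',\qquad \alpha:=\|r\|+\|r'\|.
\]
The map $\zeta\mapsto(z,t,r)$ is linear, its coefficients have modulus $\lesssim\Lambda$, and it sends $Gz_0+Ft_0$ to $(z_0,t_0,0)$. The same holds for the primed map. So \eqref{eq:ZWR} gives
\begin{equation}\label{eq:mom}
\Big\|\sum zz^*-H\Big\|\lesssim\Lambda^{-8},\quad
\sum\alpha^2\lesssim\Lambda^{-8},\quad
\sum\big(\|t\|^2+\|z\|^2+\|z'\|^2\big)\lesssim1.
\end{equation}

\smallskip\noindent\emph{Step 2: one class of edges is small.}
Fix a term. We have $|t_e|=|t'_e|$ for all edges. The check $(e,f,\omega)$ shows that $|t_e+\omega t_f|$ and $|t'_e-\omega t'_f|$ differ by at most $\alpha$. Comparing their squares for both values of $\omega$, we get
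\begin{equation}\label{eq:chk}
\big|\overline{t_e}\,t_f+\overline{t'_e}\,t'_f\big|\lesssim\alpha\|t\|\qquad\text{if }\chi(f)=\chi(e)+1.
\end{equation}
For $j\in\Z_3$, let $\mu_j$ be the largest $|t_e|$ over the edges of class $j$, attained at $e_j$. Put $\mu=\min_j\mu_j$. We claim that $\mu^2\lesssim\alpha\|t\|$. We may assume $\mu>0$. The numbers $\varphi_j=t'_{e_j}/t_{e_j}$ have modulus one, and
\[
\sum_{j\in\Z_3}|\varphi_j+\varphi_{j+1}|^2=3+|\varphi_0+\varphi_1+\varphi_2|^2\ge3.
\]
So $|\varphi_j+\varphi_{j+1}|\ge1$ for some $j$. For $e=e_j$ and $f=e_{j+1}$, the left side of \eqref{eq:chk} equals $\mu_j\mu_{j+1}|\varphi_j+\varphi_{j+1}|\ge\mu^2$. This proves the claim.

By \eqref{eq:mom} and the Cauchy--Schwarz inequality, $\sum\mu^2\lesssim\Lambda^{-4}$. Hence
\begin{equation}\label{eq:theta}
\theta:=\Lambda\mu+\|t\|/\Lambda+\alpha\qquad\text{satisfies}\qquad\sum\theta^2\lesssim\Lambda^{-2}.
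\end{equation}

\smallskip\noindent\emph{Step 3: $z$ is almost a product vector.}
Fix a term and a class $j$ with $\mu_j=\mu$. Let $u$ be a main label of class $j$. In the row $u$ of $F$, the entries defined to be $\Lambda$ lie in columns of class $j$, and all other entries have modulus $\lesssim1/\Lambda$. So $|(Ft)_u|+|(F't')_u|\lesssim\theta$. Since $|\zeta_u|=|\zeta'_u|$, the numbers $|g_u^*z|$ and $|g_u'^*z'|$ differ by $\lesssim\theta$. Now $|g_u^*z|^2=g_u'^*(zz^*)^\Gamma g'_u$, so \eqref{eq:pol} gives
\[
\big\|(zz^*)^\Gamma-z'z'^*\big\|\lesssim\theta\,(\|z\|+\|z'\|).
\]
Regard $z$ as an $n\times n$ matrix with singular values $s_1\ge s_2\ge\cdots$. Then $(zz^*)^\Gamma$ has the eigenvalue $-s_1s_2$, while $z'z'^*$ is psd. Hence $s_1s_2\lesssim\theta(\|z\|+\|z'\|)$. The leading term $\hat z$ of the singular value decomposition of $z$ is a product vector, and
\[
\|zz^*-\hat z\hat z^*\|^2=\|z\|^4-s_1^4\le n^2s_1^2s_2^2.
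\]
Summing over all terms and using \eqref{eq:mom} and \eqref{eq:theta}, we find that the separable tensor $\sum\hat z\hat z^*$ is at distance $\lesssim1/\Lambda$ from $H$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $\Lambda=\lceil n^{c_1}/\eps\rceil$, where the integer $c_1$ is so large that the bound in Lemma~\ref{lem:sound} is at most $\eps$. Put $\eta=\Lambda^{-10}$ and $\delta_0=\eta/(2d^2)$. By Lemma~\ref{lem:bal}, we can apply Lemma~\ref{lem:three} to the tensor \eqref{eq:R}, with an integer $\rho\lesssim\Lambda^2$. This gives $\widehat R$ with $\rank\bT(\widehat R)\le3$.

Since $R-R_0$ is separable, so is every Hermitian tensor within distance $\delta_0$ of $\widehat R-R_0$. In particular, $\widehat R$ is psd. If $\dist(\widehat R,\sS)\le\delta_0$, then \eqref{eq:same} and Lemma~\ref{lem:sound} give $\dist(H,\sS)\le\eps$.

Both $\tr\widehat R$ and $1/\delta_0$ are at most $(n/\eps)^{O(1)}$. So $\widehat H=\widehat R/\tr\widehat R$ satisfies (i)--(iii), where $V_1,V_2$ are the normalizations of $K,L$. Every step is given by an explicit rational formula.
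\end{proof}

\subsection{Consequences}

\begin{corollary}\label{cor:hard}
There is a constant $c'$ for which the following is NP-hard under polynomial time Turing reductions. Given a rational PPT state $H\in\C^{[d,d]}$ with $\rank\bT(H)=3$, whose distance from the boundary of $\sS$ is at least $d^{-c'}$, decide whether $H$ is separable.
\end{corollary}

\begin{proof}
Take an instance $H$ of Theorem~\ref{thm:gha}. If it is not PPT, it is entangled. Otherwise apply Theorem~\ref{thm:main} with $\eps=n^{-\lceil c_0\rceil}$. The state $\widehat H$ is PPT. If $H$ is separable, the ball of radius $\delta$ about $\widehat H$ lies in $\sS$ by (ii). In the other case this ball misses $\sS$ by (iii). Instances with $\rank\bT(\widehat H)\le2$ are answered by Theorem~\ref{thm:two}.
\end{proof}

The next consequence needs no assumption from complexity theory.

\begin{corollary}
Suppose a class of bipartite states is closed under local isometries and under mixing with separable states. If it contains an entangled state, then it contains an entangled state with $\rank\bT(H)=3$. In particular, there are PPT entangled states of operator Schmidt rank three, and every level of the symmetric extension hierarchy of \cite{DPS} is passed by some entangled state of this rank.
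\end{corollary}

\begin{proof}
Embed the entangled state in some $\C^{[n,n]}$. Apply Theorem~\ref{thm:main} with $\eps$ smaller than its distance to $\sS$, and then Theorem~\ref{thm:two}. The PPT states and the states passing a given level of \cite{DPS} have the required closure properties. These classes contain entangled states by \cite{Hor} and \cite{Faw}, respectively.
\end{proof}

The method of \cite[Section 4]{DNY} relies on the uniqueness of the rank decomposition of $\bT(H)$. When the factors in this decomposition are not psd, knowing it does not settle separability.

\begin{corollary}\label{cor:kruskal}
Fix $m\ge3$. Detecting separability is NP-hard, under Turing reductions, for states given as $\sum_{i=1}^3B_1^i\boxtimes\cdots\boxtimes B_m^i$, where $B_j^1,B_j^2,B_j^3$ are linearly independent Hermitian matrices for every $j$. Such a decomposition satisfies Kruskal's uniqueness condition.
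\end{corollary}

\begin{proof}
Let $\widehat H=\sum_{i=1}^3A_i\boxtimes B_i$ be a state from the proof of Corollary~\ref{cor:hard}. Let $J_1,J_2,J_3$ be the Pauli matrices, and let $C_i$ be the $(m-2)$-fold Kronecker power of $I_2+\tau J_i$, with $\tau>0$. Consider
\[
H'=\sum_{i=1}^3A_i\boxtimes B_i\boxtimes C_i
=\sum_{i=1}^3\Big(\tfrac13\widehat H\boxtimes I+A_i\boxtimes B_i\boxtimes(C_i-I)\Big).
\]
The $i$th summand on the right is block diagonal in a product basis of the last $m-2$ factors. For a rational $\tau$ of polynomial bit size, all its blocks are within distance $\delta/3$ of $\widehat H/3$. By Theorem~\ref{thm:main}(ii), $H'$ is psd, and it is separable if the original instance is. Conversely, a partial trace of $H'$ is $2^{m-2}\widehat H$. Finally, all $m$ Kruskal ranks equal $3$, and $3m\ge2\cdot3+m-1$.
\end{proof}

\section{The psd decompositions of fixed length}\label{sec:psd}

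This section determines the complexity of recognizing low psd ranks.

\begin{theorem}\label{thm:psd}
Fix $m\ge2$ and $s\ge1$. Consider the problem of deciding whether a rational $H\in\C^{[n_1,\ldots,n_m]}$ satisfies $\psdrank(H)\le s$.
\begin{enumerate}
\item[(i)] If $s\le4$, it can be solved in polynomial time.
\item[(ii)] If $s\ge5$, it is NP-hard under many-one reductions. For $m=2$ and $s=5$, this holds even for separable $H\in\C^{[n,10]}$ with $\rank\bT(H)=4$ and $\psdrank(H)\le8$.
\end{enumerate}
\end{theorem}

When $s>\rank\bT(H)$, the factors of a psd decomposition need not lie in the spans of the factors of a rank decomposition. So the number of unknowns grows with the dimensions, even though $s$ is fixed.

\subsection{The case $s\le4$}

As in the algorithm for nonnegative rank \cite{AGKM}, we look for a description with a bounded number of real variables. The next lemma eliminates the unknown factors. Its main case is essentially the criterion of \cite{WPF} for the joint measurability of two binary observables.

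\begin{lemma}\label{lem:four}
Let $v_1,\ldots,v_s\in\R^r$ with $s\le4$, and let $C_1,\ldots,C_r\in\bH^n$. The following are equivalent.
\begin{enumerate}
\item[(a)] There are $B_1,\ldots,B_s\in\bH^n_+$ with $C_l=\sum_i(v_i)_lB_i$ for all $l$.
\item[(b)] $\sum_lC_l\boxtimes Y_l\succeq0$ for all real symmetric $2\times2$ matrices $Y_1,\ldots,Y_r$ such that $\sum_l(v_i)_lY_l\succeq0$ for every $i$.
\end{enumerate}
\end{lemma}

\begin{proof}
Clearly (a) implies (b). Assume (b). Regard $C$ as an element of $\R^r\otimes\bH^n$, and $Y$ as a linear map on $\R^r$. Let $V$ be the cone generated by the $v_i$. Applying (b) to $\pm Y$, where $Y$ vanishes on $V$, shows that $C\in\operatorname{span}(V)\otimes\bH^n$. The set $\sum_iv_i\otimes\bH^n_+$ depends only on $V$, and it contains $(V\cap-V)\otimes\bH^n$. Passing to $\operatorname{span}(V)/(V\cap-V)$, we may assume that $V$ is pointed and full dimensional, and that the $v_i$ represent its distinct extreme rays. Write $C=\sum_iv_i\otimes B_i$ with Hermitian $B_i$.

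If $V$ is simplicial, applying (b) to the dual basis gives $B_i\succeq0$. Otherwise $V$ is a cone over a quadrilateral, and after scaling $v_1+v_2=v_3+v_4$. Then (a) asks for a matrix $X$ with $-B_3,-B_4\preceq X\preceq B_1,B_2$. If there is none, Lemma~\ref{lem:int} gives resolutions $(P_1,P_2)$ and $(P_3,P_4)$ such that $\sum_iB_i\boxtimes P_i^T$ is not psd. Two orthogonal projections are simultaneously unitarily equivalent to direct sums of real blocks of size at most two \cite{Hal}. So $\sum_iB_i\boxtimes P'_i$ is not psd for some block $(P'_1,\ldots,P'_4)$. Since $P'_1+P'_2=P'_3+P'_4$, the assignment $v_i\mapsto P'_i$ extends to a linear map. This contradicts (b).
\end{proof}

\begin{example}
Scalars $Y_l$ do not suffice in (b). Take the four vectors $(1,\pm1,\pm1)$ and $C=(I,J,J')$, where $J,J'$ are the two real Pauli matrices. All scalar tests are passed, since $I\pm J$ and $I\pm J'$ are psd. The choice $Y=(\sqrt2\,I,-J,-J')$ is admissible in (b), and $\sum_lC_l\boxtimes Y_l$ has the eigenvalue $\sqrt2-2<0$.
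\end{example}

\begin{proof}[Proof of Theorem~\ref{thm:psd}(i)]
Gaussian elimination gives a rational expression
\[
H=\sum_{k_1,\ldots,k_m}c_{k_1\ldots k_m}\,M_1^{k_1}\boxtimes\cdots\boxtimes M_m^{k_m},\qquad 1\le k_j\le r_j,
\]
with real coefficients and Hermitian $M_j^k$, where $(r_1,\ldots,r_m)$ is the multilinear rank of $\bT(H)$. If some $r_j>s$, the answer is no. Otherwise, let $\be_1,\ldots,\be_s,\mathbf f_1,\ldots,\mathbf f_{r_j}$ be the standard basis of $\R^{s+r_j}$, and put
\[
\Theta=\sum_{i=1}^s\be_i^{\otimes m}-\sum_{k_1,\ldots,k_m}c_{k_1\ldots k_m}\,\mathbf f_{k_1}\otimes\cdots\otimes\mathbf f_{k_m}.
\]
Given matrices $B_j^i$, define $\pi_j:\R^{s+r_j}\to\bH^{n_j}$ by $\be_i\mapsto B_j^i$ and $\mathbf f_k\mapsto M_j^k$. Then \eqref{eq:psd} says that $(\pi_1\otimes\cdots\otimes\pi_m)\Theta=0$. This holds if and only if there are real square matrices $\Pi_j$ with
\[
(\Pi_1\otimes\cdots\otimes\Pi_m)\Theta=0,\qquad\pi_j(I-\Pi_j)=0\quad(1\le j\le m).
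\]
Indeed, sufficiency is clear, and for necessity one takes the orthogonal projection onto $(\ker\pi_j)^\perp$.

For fixed $\Pi_j$, the condition $\pi_j(I-\Pi_j)=0$ on the psd matrices $B_j^1,\ldots,B_j^s$ has the form of Lemma~\ref{lem:four}(a), with data depending affinely on $\Pi_j$. We replace it by (b), and express semidefiniteness by the signs of the coefficients of characteristic polynomials. The result is a sentence $\exists\,\Pi\ \forall\,Y\,(\cdots)$ over the reals with a bounded number of variables. It has polynomially many polynomials of polynomial degree, and they can be computed in polynomial time by interpolation. Such sentences can be decided in polynomial time \cite{Ren}.
\end{proof}

\subsection{The case $s\ge5$}

We reduce from the NP-complete problem \textsc{Partition} \cite{Karp}. An instance is a list of positive integers $w_1,\ldots,w_p$. It is \emph{solvable} if $\sum_i\pm w_i=0$ for some choice of signs. As in \cite{PV}, the hardness will come from a single nonconvex parameter. The main work is to express all the constraints through only five psd matrices. In this subsection, $x\lesssim y$ means $x\le2^{\mathrm{poly}}y$, with a fixed polynomial in the bit size of the instance.

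First, we encode the instance in a function of one variable. For $y\in\R$, let $y_1=y$ and
\begin{gather*}
y_{i+1}=3|y_i|-2,\qquad\sigma_i=\tfrac12\big(|3y_i+1|-|3y_i-1|\big)\in[-1,1],\\
\phi(y)=\Big|\sum_iw_i\sigma_i\Big|+\sum_iw_i(1-|\sigma_i|).
\end{gather*}
Every $\sigma\in\{\pm1\}^p$ arises from some $y\in[-1,1]$: take $y_p=\sigma_p$ and $y_i=\sigma_i(y_{i+1}+2)/3$. So $\phi$ has a zero in $[-1,1]$ if the instance is solvable. If it is not, rounding each $\sigma_i$ to a nearest sign shows that $\phi\ge1$ on $\R$.

These formulas give rational linear forms $\ell_2,\ldots,\ell_h$, with $h=O(p)$, such that the recursion
\[
z_0=1,\qquad z_1=y,\qquad z_k=|\ell_k(z_0,\ldots,z_{k-1})|
\]
ends with $z_h=\phi(y)$. For vectors $\eta_0,\ldots,\eta_h$ in a Hilbert space, consider the inequalities
\begin{equation}\label{eq:vec}
\|\eta_k\|\le\|\ell_k(\eta)\|,\qquad\re\langle\eta_k\pm\ell_k(\eta),\eta_0\rangle\ge0,\qquad\re\langle\eta_h-\eta_0,\eta_0\rangle\ge0,
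\end{equation}
where $2\le k\le h$. They are a form of the semidefinite relaxation for piecewise linear networks in \cite{RSL}. The condition $\re\langle u,v\rangle\ge0$ is equivalent to $\|u-v\|\le\|u+v\|$. So we can write \eqref{eq:vec} as
\[
\|f_r(\eta)\|\le\|g_r(\eta)\|,\qquad r=1,\ldots,R,
\]
with rational linear forms $f_r,g_r$. If $\phi(y)\ge1$, the scalars $\eta_k=z_k$ satisfy these inequalities.

\begin{lemma}\label{lem:net}
Let $|y|\le1$, $\phi(y)=0$ and $0<\delta\le1$. Suppose that $\|\eta_k\|\le1$ for all $k$, that $\|\eta_1-y\eta_0\|\le\delta$, and that $\|f_r(\eta)\|\le\|g_r(\eta)\|+\delta$ for all $r$. Then $\|\eta_k\|\lesssim\sqrt\delta$ for all $k$.
\end{lemma}

\begin{proof}
We have $\|f_r(\eta)\|^2-\|g_r(\eta)\|^2\lesssim\delta$. Fix $k\ge2$. For the right choice of sign, $u=\pm\ell_k(\eta)$ equals $z_k\eta_0+u'$, where $\|u'\|\lesssim\max_{j<k}\|\eta_j-z_j\eta_0\|$. Now
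\[
\|\eta_k-u\|^2=\big(\|\eta_k\|^2-\|u\|^2\big)-2z_k\re\langle\eta_k-u,\eta_0\rangle-2\re\langle\eta_k-u,u'\rangle.
\]
The first two terms on the right are $\lesssim\delta$, because $0\le z_k\lesssim1$. Hence $\|\eta_k-z_k\eta_0\|\lesssim\|u'\|+\sqrt\delta$. There are only $O(p)$ steps, so $\|\eta_k-z_k\eta_0\|\lesssim\sqrt\delta$ for all $k$. In particular $\|\eta_h\|\lesssim\sqrt\delta$, since $z_h=0$. The last inequality in \eqref{eq:vec} then gives $\|\eta_0\|\lesssim\sqrt\delta$, and the claim follows.
\end{proof}

Second, we pass to an interpolation problem with two scalar parameters $\gamma=(\gamma_1,\gamma_2)$:
\begin{equation}\label{eq:sys}
X\succeq0,\qquad X\succeq L_1,\qquad X\succeq L_2,\qquad X\preceq\gamma_1U_1,\qquad X\preceq\gamma_2U_2.
\end{equation}

\begin{lemma}\label{lem:five}
From an instance of \textsc{Partition}, one can compute in polynomial time a rational $0<\tau\le10^{-3}$ and rational $U_1,U_2,L_1,L_2\in\bH^n$ with the following properties. Let $\gamma$ range over the pairs with $|\gamma_1-1|,|\gamma_2-1|\le2\tau$.
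\begin{enumerate}
\item[(a)] If the instance is not solvable, then \eqref{eq:sys} is infeasible whenever $\gamma_1\gamma_2\le1+\tau^3$.
\item[(b)] If it is solvable, there is $t$ with $|t-1|\le\tau$ such that \eqref{eq:sys} is feasible whenever $\gamma_1\ge t$ and $\gamma_2\ge1/t$.
\item[(c)] For every instance, \eqref{eq:sys} with $\gamma=(1,1)$ becomes feasible when either of the constraints $X\succeq L_j$ is dropped.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\omega$ be a primitive cube root of unity. Resolutions $(P_1,P_2)$ and $(Q_1,Q_2,Q_3)$ correspond to unitaries $a,b$ with $a^2=b^3=I$, through
\begin{equation}\label{eq:ab}
I=P_1+P_2,\qquad a=P_1-P_2,\qquad I-b=(1-\omega)Q_1+(1-\omega^2)Q_2.
\end{equation}
A \emph{configuration} is such a pair $a,b$ on a finite dimensional Hilbert space, together with $n$ vectors, which form the columns of $\xi$. By Lemma~\ref{lem:int} with $L_3=0$, the system \eqref{eq:sys} is feasible if and only if
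\begin{equation}\label{eq:en}
\cE_\gamma:=\sum_{i=1}^2\gamma_i\langle U_i,\xi^*P_i\xi\rangle-\sum_{j=1}^2\langle L_j,\xi^*Q_j\xi\rangle
\end{equation}
is nonnegative for all configurations. We construct the matrices by prescribing $\cE_\gamma$.

\smallskip\noindent\emph{The construction.}
Define
\[
a_j=b^{-j}ab^j,\qquad\rho_k=(a_1a_2)^{-k}a_0(a_1a_2)^k,\qquad
C_r=\tfrac12(\rho_{2r-1}\rho_{2r}+\rho_{2r}\rho_{2r-1}).
\]
Each $C_r$ has operator norm at most one. We want to enforce the relations
\begin{equation}\label{eq:rel}
a\eta_k=\eta_k,\quad ab\eta_k=-b\eta_k\quad(k=0,1),\qquad f_r(\eta)=C_r\,g_r(\eta)\quad(1\le r\le R).
\end{equation}
We linearize them, in the spirit of \cite{Pis}. Write all words in the letters $a,b$, and introduce an auxiliary vector for each partial product. This turns \eqref{eq:rel} into polynomially many relations $u=Tv$, where $T\in\{I,a,b\}$ and $u,v$ are rational combinations of the vectors. Let $\cP$ be the sum over these relations of
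\[
\|u-Tv\|^2=\|u\|^2+\|v\|^2-2\re\langle u,Tv\rangle.
\]
The columns of $\xi$ are the $\eta_k$, the auxiliary vectors, and one further vector $\zeta$. Put
\begin{align*}
\cG_\gamma={}&\gamma_1\big(\|P_1\eta_0\|^2+\tau^{-3}\|P_1\zeta\|^2\big)+\gamma_2\big(\|P_2\zeta\|^2+\tau^{-3}\|P_2\eta_0\|^2\big)\\
&+2\re\langle\zeta,(I-b)\eta_0\rangle+\|(I-b)(\zeta-b\eta_0-\tau b\eta_1)\|^2.
\end{align*}
By \eqref{eq:ab}, the second line involves only $Q_1$ and $Q_2$. So $\cG_\gamma$ has the form \eqref{eq:en}, with matrices independent of $\gamma$. For $0<\eps<1$, the expression $\cP-\eps\|\xi\|^2$ has the form \eqref{eq:en} with $\gamma=(1,1)$, and its matrices have entries of modulus $\lesssim1$.

Add the latter matrices to $\tau^{-2}$ times the former. Round the results to rational Hermitian matrices $U_i,L_j$, with error at most $\tau$ in each entry. For $|\gamma_i-1|\le2\tau$, we obtain
\begin{equation}\label{eq:tot}
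\cE_\gamma=\cP-\eps\|\xi\|^2+\tau^{-2}\cG_\gamma+\mathrm{err},\qquad|\mathrm{err}|\lesssim\tau\|\xi\|^2.
\end{equation}
No implied factor in this proof depends on $\eps$ or $\tau$. We take $\eps=2^{-\mathrm{poly}}$ small enough for the contradictions below. Then we take $\tau=2^{-\mathrm{poly}}$ so small that $\tau\le\min(\eps/8,10^{-3})$ and $|\mathrm{err}|\le\eps\|\xi\|^2/4$.

\smallskip\noindent\emph{Proof of (a).}
Let $t=1/\gamma_2$ and $y=(t-1)/\tau$. Since $\phi(y)\ge1$, there are $\kappa_r\in[-1,1]$ with $f_r(z)=\kappa_rg_r(z)$.

Let $\cK_0$ be the direct sum of copies of $\C^2$ placed at the sites $0,1,\ldots,4R+1$. We define three unitary involutions on $\cK_0$. The map $A_2$ swaps the sites $2k$ and $2k+1$ for $0\le k\le2R$. The map $A_1$ swaps the sites $2k-1$ and $2k$ for $1\le k\le2R$, and it is $-I$ on the two end sites. The map $A_0$ preserves each site. At the sites $4r-2$ and $4r$ it acts by real plane reflections $S_r,S'_r$, chosen so that $S_rS'_r+S'_rS_r=2\kappa_rI$. Elsewhere it is $I$.

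On three copies of $\cK_0$, indexed by $\Z_3$, let $a=A_0\oplus A_1\oplus A_2$, and let $b$ move copy $j$ to copy $j+1$. Then $a_j$ acts on copy $0$ as $A_j$. Moreover, $(A_1A_2)^k$ carries site $0$ to site $2k$ for $k\le2R$. So a unit vector $e$ at site $0$ of copy $0$ satisfies
\[
ae=e,\qquad abe=-be,\qquad C_re=\kappa_re.
\]
Take $\eta_k=z_ke$ and $\zeta=t\,be$, and give the auxiliary vectors their intended values. Then $\cP=0$, $\|\xi\|\ge1$, and
\[
\cG_\gamma=\gamma_1+\gamma_2t^2-2t=t(\gamma_1\gamma_2-1)\le2\tau^3.
\]
By \eqref{eq:tot}, $\cE_\gamma\le-3\eps/4+2\tau<0$.

\smallskip\noindent\emph{Configurations with $\cE_\gamma<0$.}
Let $t=1+\tau y$ with $|y|\le1$, and let $\gamma_1\ge t$ and $\gamma_2\ge1/t$. Consider a configuration with $\|\xi\|=1$, and put
\[
\nu^2=\|P_1\zeta\|^2+\|P_2\eta_0\|^2,\quad
d_1=\zeta-tb\eta_0,\quad d_2=(I-b)(\zeta-b\eta_0-\tau b\eta_1),
\]
with $\nu\ge0$. Splitting the inner product along $P_1$ and $P_2$ gives $|\langle\zeta,\eta_0\rangle|\le\nu$. Since $\cG_\gamma$ is nondecreasing in $\gamma_1$ and $\gamma_2$,
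\begin{align*}
\cG_\gamma&\ge t\|\eta_0\|^2+t^{-1}\|\zeta\|^2-2\re\langle\zeta,b\eta_0\rangle+\|d_2\|^2+\tfrac12\tau^{-3}\nu^2-2\nu\\
&\ge t^{-1}\|d_1\|^2+\|d_2\|^2-2\tau^3.
\end{align*}
Suppose $\cE_\gamma<0$. Then \eqref{eq:tot} gives
\begin{equation}\label{eq:small}
\cP\le2\eps,\qquad t^{-1}\|d_1\|^2+\|d_2\|^2\le2\eps\tau^2.
\end{equation}
So the relations \eqref{eq:rel} hold with errors of norm $\lesssim\sqrt\eps$. As the $C_r$ are contractions,
\begin{equation}\label{eq:almost}
\|f_r(\eta)\|-\|g_r(\eta)\|\lesssim\sqrt\eps\qquad(1\le r\le R).
\end{equation}
Also, $\zeta$ and the auxiliary vectors have norm $\lesssim\max_k\|\eta_k\|+\sqrt\eps$. If we show that $\max_k\|\eta_k\|\lesssim\eps^{1/4}$, then $1=\|\xi\|\lesssim\eps^{1/4}$, which contradicts the choice of $\eps$.

\smallskip\noindent\emph{Proof of (b).}
Choose $y\in[-1,1]$ with $\phi(y)=0$, and suppose $\cE_\gamma<0$. Let $\psi=\eta_1-y\eta_0$. We have $\tau b(I-b)\psi=(I-b)d_1-d_2$, so $\|(I-b)\psi\|\lesssim\sqrt\eps$ by \eqref{eq:small}. The first relations in \eqref{eq:rel} give $\|\psi-P_1(I-b)\psi\|\lesssim\sqrt\eps$. Hence $\|\psi\|\lesssim\sqrt\eps$. Now \eqref{eq:almost} and Lemma~\ref{lem:net} give $\|\eta_k\|\lesssim\eps^{1/4}$ for all $k$, a contradiction.

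\smallskip\noindent\emph{Proof of (c).}
By Lemma~\ref{lem:int} with $q=2$, we must show that $\cE_{(1,1)}\ge0$ when $Q_1=0$ or $Q_2=0$. Suppose not, and apply the estimates above with $y=0$. Since $b$ has at most two eigenvalues, $|\langle v,bv\rangle|\ge\|v\|^2/2$ for all $v$. For $k=0,1$, the relations \eqref{eq:rel} give $|\langle\eta_k,b\eta_k\rangle|\lesssim\sqrt\eps$, so $\|\eta_k\|\lesssim\eps^{1/4}$. By \eqref{eq:almost}, $\|\eta_k\|-\|\ell_k(\eta)\|\lesssim\sqrt\eps$ for $k\ge2$. So the bound $\|\eta_k\|\lesssim\eps^{1/4}$ extends to all $k$, a contradiction.
\end{proof}

Last, we build a tensor whose psd decompositions of length five correspond to solutions of \eqref{eq:sys}.

\begin{proof}[Proof of Theorem~\ref{thm:psd}(ii)]
Take the data of Lemma~\ref{lem:five} and put $\lambda=1+2\tau$. For $v=(p_1,p_2,q_1,q_2)\in\R^4$, let $N(v)=N^1(v)\oplus N^2(v)\in\bH^{10}$, where
\[
N^j(v)=\diag(p_j,\ \lambda p_1+q_j,\ \lambda p_2+q_j)\oplus
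\begin{pmatrix}p_1+p_2+2q_j&p_1-p_2\\ p_1-p_2&2(p_1+p_2)\end{pmatrix}.
\]
Let $\cC=\{v:N(v)\succeq0\}$. Each of $\be_1,\ldots,\be_4$ lies in $\cC$ and spans an extreme ray, because three independent forms among the six scalar blocks vanish on it. For $(p_1,p_2)=(1-x,1+x)$, the $2\times2$ block is psd if and only if $-q_j\le1-x^2/2$.

Let $\bar v=(\lambda,\lambda,-1,-1)$. For $k=1,\ldots,4$, let $M_k$ be the direct sum of the $k$th matrix in the list $(U_1,U_2,-L_1,-L_2)$ and the diagonal matrix of the $k$th coordinates of $\be_1,\ldots,\be_4,\bar v$. Define
\[
H=\sum_{k=1}^4M_k\boxtimes N(\be_k).
\]
Both families of factors are linearly independent, so $\rank\bT(H)=4$. For every $v\in\R^4$ and every matrix $Y$,
\begin{equation}\label{eq:dec}
H=\sum_{k=1}^4(M_k-v_kY)\boxtimes N(\be_k)+Y\boxtimes N(v).
\end{equation}
For $X\in\bH^n$, write $X^+=X\oplus\diag(0,0,0,0,1)$.

\smallskip\noindent\emph{The psd rank is at most $8$.}
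Fix $j\in\{1,2\}$. Lemma~\ref{lem:five}(c) gives $X$ with $0,L_j\preceq X\preceq U_1,U_2$. Use \eqref{eq:dec} with $v=(1,1,-1,-1)\in\cC$ and $Y=X^+$, and keep only the block $N^j$. The one term whose first factor may fail to be psd disappears, because $N^j$ does not depend on $q_{3-j}$. So each of the two blocks of $H$ has psd rank at most $4$.

\smallskip\noindent\emph{A solvable instance gives psd rank at most $5$.}
Take $t$ from Lemma~\ref{lem:five}(b). Put $x=(t^2-1)/(t^2+1)$, so that $|x|\le1.1\tau$, and
\[
c=1-x^2/2,\qquad\gamma_1=c/(1-x),\qquad\gamma_2=c/(1+x).
\]
Then $1/\lambda\le\gamma_i\le\lambda$, and $v=(1-x,1+x,-c,-c)$ lies in $\cC$. Since $c\ge\sqrt{1-x^2}$, we have $\gamma_1\ge t$ and $\gamma_2\ge1/t$. So \eqref{eq:sys} has a solution $X$. With $Y=X^+/c$, all factors in \eqref{eq:dec} are psd.

\smallskip\noindent\emph{The converse.}
Suppose $H=\sum_{i=1}^5A_i\boxtimes B_i$ with psd factors. The span of the $A_i$ contains the $M_k$, and the span of the $B_i$ contains the $N(\be_k)$. These spans cannot both have dimension $5$, since $\rank\bT(H)=4$.

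Suppose first that the $A_i$ lie in the span of the $M_k$, say $A_i=\sum_ku_i(\be_k)M_k$ for linear forms $u_i$ on $\R^4$. Then $N(v)=\sum_iu_i(v)B_i$. The last five diagonal entries of $A_i$ show that $u_i$ has nonnegative coefficients and $u_i(\bar v)\ge0$. Each of the six forms $p_l$ and $\lambda p_l+q_j$ is a nonnegative combination of the $u_i$. The form $p_l$ therefore needs a $u_i$ with support $\{p_l\}$. The form $\lambda p_l+q_j$ needs a $u_i$ whose support contains $q_j$ and lies in $\{p_l,q_j\}$. This support also contains $p_l$, because $u_i(\bar v)\ge0$. Thus five forms would have six different supports, which is impossible.

So $B_i=N(v^i)$ with $v^i\in\cC$, and $M_k=\sum_iv^i_kA_i$. The last five diagonal entries show that $\be_1,\ldots,\be_4,\bar v$ lie in the cone generated by the $v^i$. The $\be_k$ span extreme rays of $\cC$. Hence, after scaling and reordering, $v^k=\be_k$ for $k\le4$, and
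\[
A_k=M_k-v^5_kA_5\succeq0\qquad(1\le k\le4).
\]
Write $v^5=(c_1,c_2,-c_3,-c_4)$ and $c=\max(c_3,c_4)$. For some $\mu\ge0$ the vector $\bar v-\mu v^5$ is nonnegative. So $\mu c\ge1$ and $\mu c_1,\mu c_2\le\lambda$. Since $v^5\in\cC$, we also have $c\le\lambda c_1$ and $c\le\lambda c_2$. Thus $\gamma_i=c/c_i$ lies in $[1/\lambda,\lambda]$ for $i=1,2$.

Scale $v^5$ so that $(c_1,c_2)=(1-x,1+x)$. Then $|x|=|\gamma_1-\gamma_2|/(\gamma_1+\gamma_2)\le3\tau$ and $c\le1-x^2/2$. Therefore
\[
\gamma_1\gamma_2\le\frac{(1-x^2/2)^2}{1-x^2}=1+\frac{x^4}{4(1-x^2)}\le1+\tau^3.
\]
The leading $n\times n$ block of $cA_5$ solves \eqref{eq:sys}. By Lemma~\ref{lem:five}(a), the instance is solvable.

\smallskip\noindent\emph{Larger $s$ and $m$.}
Add a new basis vector $\be$ to each of the two spaces, and replace $H$ by $H+\be\be^*\boxtimes\be\be^*$. Every psd decomposition of the new tensor has a term $A\boxtimes B$ with $(\be^*A\be)(\be^*B\be)>0$. The zero diagonal entries of the tensor force $A$ and $B$ to vanish on the old coordinates. So the psd rank increases by exactly one, and repeating this covers every $s>5$. For $m>2$, take Kronecker products with identity matrices, which does not change the psd rank.
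\end{proof}

\section{Conclusions and discussions}\label{sec:con}

We have located the ranks at which separability and psd decompositions become hard. Separability is automatic for states with $\rank\bT(H)\le2$, while rank three already contains the general bipartite problem, up to polynomial losses. Psd rank at most four can be recognized in polynomial time, while psd rank at most five is NP-hard to recognize. Unless $\mathrm P=\mathrm{NP}$, low rank methods such as those of \cite{DNY} therefore need a further hypothesis, such as genericity.

The gap in Corollary~\ref{cor:hard} is inverse polynomial. Our construction adds a large separable part, so it gives no information about constant gaps in the trace norm.

\begin{problem}
Fix $r\ge3$ and $\eps>0$. Among bipartite states with $\rank\bT(H)\le r$, can the separable ones be distinguished in polynomial time from those at trace distance at least $\eps$ from $\sS$?
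\end{problem}

Theorem~\ref{thm:psd}(ii) concerns the exact problem, and its proof uses exponentially small parameters. For $s=5$ its instances have operator Schmidt rank four.

\begin{problem}
Is it NP-hard to decide $\psdrank(H)\le5$ for bipartite tensors with $\rank\bT(H)=3$?
\end{problem}

\end{document}
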